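\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}

\title{A Square-Root Law for the Number of Opponents\\ in the Bradley-Terry Model with Hidden Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many distinct pairs must be compared to estimate the overall strengths of $K$ players when the Bradley-Terry model holds only conditionally on a context, which may be unrecorded and may affect the strengths in an arbitrary way. Suppose that a player meets on average $\Delta$ opponents, $2\le\Delta\le K/5$, in $D$ comparisons, and that pairs are chosen independently of the contexts. Over all adaptive designs, the minimax mean squared error of the overall win rates, averaged over players, is of order $\Delta^{-2}+D^{-1}$, with no logarithmic factor. The same rate holds for the Kullback-Leibler projection onto the marginal Bradley-Terry model when that projection is bounded. Thus about $\sqrt D$ opponents are necessary and sufficient for the parametric rate. The error is of order $\Delta^{-1}$ if the comparison graph is not randomized, or if the model is dropped. For the whole matrix of winning probabilities the minimax rate is $\Delta^{-1}+D^{-1/2}$. Our estimator is a one-step correction of the median of three least squares fits, which can be taken to be semidefinite programs when the strengths have bounded second moments. It accommodates covariate shift with bounded weights, up to a doubly robust bias term. When $\Delta^2/D\to\infty$, this bias is negligible and the variances do not degenerate, it gives valid confidence intervals for the win rates of all but a vanishing fraction of the players. To first order they are as short as those from a complete round robin.
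\end{abstract}

\section{Introduction}\label{sec:intro}

In the Bradley-Terry (BT) model \citep{bt}, the log odds that one player beats another is the difference of their strengths. The model underlies leaderboards of large language models (LLMs) such as Chatbot Arena \citep{chiang}. Much of its appeal is that it predicts comparisons that were never made: any connected comparison graph identifies all the strengths. There is a detailed theory of inference with many players when the model is correct \citep{simons,gao,han}.

Strengths, however, depend on the context of a comparison. \cite{lili} let them be nonparametric functions of covariates and developed efficient estimators of overall strength under covariate shift; see also \cite{frauen}. Their analysis leaves two very different situations. If the BT model is correct given the recorded covariates, and the conditional winning probabilities can be learned quickly enough, then $K-1$ pairs suffice for $K$ players. Otherwise their estimands involve all $K(K-1)/2$ pairs. They single out the latter requirement as the obstacle when $K$ is large.

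The evaluation of LLMs falls between these situations. A vote depends on the full text of the prompt and on the tastes of the voter. The analyst often records only a coarse prompt category, and may be unable to learn a function of the full text even when it is available. It can then be reasonable to assume that the BT model holds given \emph{some} context, and unreasonable to assume that it holds given the covariates in hand. We ask how many pairs are needed under the weaker assumption.

With an unrestricted context, the winning probabilities are those of a mixture of rankings. This is the classical random utility model \citep{block}, used by \cite{regenwetter} to test transitivity of preferences. \cite{almanza} fit such a mixture to a given matrix of winning probabilities, and \cite{oh} learn mixtures of BT models with few components. \cite{aiyer} study how often a comparison must be repeated within one context to rank by average utility; here no context is used twice. The closest work on sparse comparison graphs is \cite{pananjady}, who contrast worst-case and randomized designs under stochastic transitivity, with one comparison per pair. Mixtures of rankings need not be stochastically transitive.

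Our problem is also related to matrix completion under a max-norm constraint. \cite{cai} give the minimax rate at a constant noise level, \cite{heiman} treat deterministic designs, and \cite{hazan} apply related decompositions to the online prediction of rankings. Repeating a pair lowers its noise level, so we need the ``optimistic'' rates of \cite{srebro} and \cite{foygel}. These carry logarithmic factors that grow with $K$, and so give no information when the number of opponents is bounded. Log-determinant methods remove such factors in online problems for max-norm classes \citep{moridomi}, but the max-norm of a ranking itself grows with $K$. To our knowledge, the optimal trade-off between the number of pairs and the number of comparisons has not been determined for mixtures of rankings.

In this work, we determine that trade-off up to universal constants. Write $\Delta$ and $D$ for the average numbers of opponents and of comparisons per player, with $2\le\Delta\le K/5$. Pairs are chosen independently of the contexts, and all opponents count equally in the definition of overall strength. Our contributions are as follows. First, no fixed graph identifies the overall win rates to better than order $\Delta^{-1/2}$ in root mean square in the worst case, and some graph attains this order. Second, drawing the graph at random squares this error. The minimax mean squared error over all adaptive designs is of order $\Delta^{-2}+D^{-1}$. Accuracy $\varepsilon$, for small $\varepsilon$ not below a constant multiple of $1/K$, therefore takes order $K/\varepsilon$ pairs and $K/\varepsilon^2$ comparisons. Third, we give confidence intervals that allow for covariate shift with bounded weights. Under the conditions of Theorem~\ref{thm:ci}, each pair can be replayed $o(\Delta)$ times at no first-order cost for all but a vanishing fraction of the players.

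The main tool is an optimistic rate without logarithms for the median of three least squares fits (Proposition~\ref{prop:median}). Combining three learners to remove a logarithm is an idea of \cite{adenali} for binary classification, and \cite{hogsgaard} study the median of three interpolators in realizable regression. Our bound is for squared loss and allows noise and misspecification. The one-step correction is the difference estimator of survey sampling \citep{cassel}, and the gain from applying it at random points goes back to \cite{bakhvalov}.

\section{Problem formulation and estimand of interest}\label{sec:model}

Let $\calA=\{(k,l):1\le k<l\le K\}$. A comparison of the pair $A=(k,l)$ yields a covariate $X$ and an outcome $Y$, equal to 1 if $k$ wins and 0 otherwise. For $f\in\RR^{\calA}$ we write $f_{lk}=1-f_{kl}$ and $\|f\|^2=|\calA|^{-1}\sum_af_a^2$. For a vector $z$, $|z|$ is the Euclidean norm, and $\|z\|_K^2=|z|^2/K$ when $z\in\RR^K$. The letters $c$ and $C$ denote positive universal constants, and $\sigma$ is the logistic function.

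\subsection{Conditional Bradley-Terry model with hidden context}

\begin{assumption}\label{ass:model}
Each comparison has its own context $(X,U)$, drawn from a fixed distribution independently of the chosen pair and of the past. Only $X$ is recorded. For some measurable functions $\theta_1,\dots,\theta_K$,
\[
P\{Y=1\mid A=(k,l),X,U\}=\sigma\{\theta_k(X,U)-\theta_l(X,U)\}.
\]
The target distribution $Q$ replaces the law $P_X$ of $X$ by $Q_X\ll P_X$, and leaves the law of $U$ given $X$ unchanged.
\end{assumption}

Nothing is assumed about the dimension of the context, or about the size or smoothness of the strengths. Let $m_a(x)=\EE[Y\mid A=a,X=x]$ and $w=dQ_X/dP_X$. The \emph{win matrix} of the target is $M_a=\EE_Q[m_a(X)]$.

A ranking $\succ$ of the players defines a vector $T\in\{0,1\}^{\calA}$ by $T_{kl}=I\{k\succ l\}$. The convex hull $\calL$ of these vectors is the linear ordering polytope. We also use the max-norm ball
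\[
\calS_\kappa=\{f\in\RR^{\calA}: 2f_{kl}-1=\langle u_k,v_l\rangle\text{ for }k<l,\text{ for some vectors with }|u_k|^2,|v_l|^2\le\kappa\}.
\]
It is a linear image, up to a shift, of the positive semidefinite matrices of order $2K$ with diagonal at most $\kappa$.

\begin{proposition}[Structure of the win matrix]\label{prop:structure}
Under Assumption~\ref{ass:model}, $M\in\calL$. If in addition $\EE_Q[\theta_k(X,U)^2]\le\kappa^2$ for all $k$ and some $\kappa>0$, then $M\in\calS_\kappa$.
\end{proposition}

The first statement is classical. Our upper bounds use the BT form only through this proposition, so those based on $\calL$ apply to every random utility model.

\subsection{Estimand of interest and identification}

\paragraph{Estimand of interest.} The overall win rate of player $k$, or Borda score, is $b_k=b_k(M)$, where
\[
b_k(f)=\frac1{K-1}\sum_{l\ne k}f_{kl}.
\]
The marginal estimand $\psi$ of \cite{lili}, with the uniform pair weights that they use in their application, is the Kullback-Leibler projection of $M$ onto the marginal BT model. It solves
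\[
\beta_k(\psi):=\frac1{K-1}\sum_{l\ne k}\sigma(\psi_k-\psi_l)=b_k,\qquad k=1,\dots,K.
\]
We normalize by $\sum_k\psi_k=0$. Given an estimate $\widehat b$ and a bound $B$, let $\widehat\psi$ minimize the convex function
\[
z\mapsto\frac1{K-1}\sum_{k<l}\log(e^{z_k}+e^{z_l})-\langle\widehat b,z\rangle
\quad\text{subject to}\quad\sum_kz_k=0,\quad\max_k|z_k|\le B.
\]

\begin{proposition}[Equivalence of the two estimands]\label{prop:psi}
(a) The vectors $b$ and $\psi$ order the players in the same way, and $|\beta(z)-b|\le|z-\psi|/2$ for all $z$. (b) If $\max_k|\psi_k|\le B$, then $|\widehat\psi-\psi|\le|\widehat b-b|/\sigma'(2B)$. (c) If $\max_a|M_a-1/2|\le0.04$, then $\max_k|\psi_k|\le1$.
\end{proposition}

\paragraph{Identification.} Suppose that at most $s$ distinct pairs are compared, and put $\Delta=2s/K$. The next result describes what is known about $b$ when the winning probabilities of those pairs are known exactly.

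\begin{proposition}[Partial identification on a fixed graph]\label{prop:ident}
Let $2\le\Delta\le K/5$.
\begin{enumerate}
\item[(a)] For every graph with at most $s$ edges, there are win matrices $M,M'$ that agree on the graph and satisfy $\|b(M)-b(M')\|_K^2\ge c/\Delta$. Both arise from Assumption~\ref{ass:model} with $X$ constant and $|\theta_k|\le2$.
\item[(b)] There is a graph with at most $s$ edges such that any $M,M'\in\calL$ that agree on it satisfy $\|b(M)-b(M')\|_K^2\le C/\Delta$.
\end{enumerate}
\end{proposition}

Exact identification is thus lost, but a bounded degree gives any desired accuracy, whatever the number of players. The matrices in (a) depend on the graph. This leaves room for a better result when $M$ is fixed before the graph is drawn.

\section{One-step estimation based on a median of three fits}\label{sec:estimator}

Let $s$ be a multiple of 6. Draw $A_1,\dots,A_s$ independently and uniformly from $\calA$, and compare each $R$ times, obtaining $(X_{ij},Y_{ij})$ for $j\le R$. A player then takes part in $D=R\Delta$ comparisons on average.

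We first estimate the sampled entries of $M$. Let $\widetilde w$ and $\widetilde m_a$ be working versions of $w$ and $m_a$, with $0\le\widetilde w\le W$ for some $W\ge1$ and $0\le\widetilde m_a\le1$. Let $\widetilde Q$ be either $Q_X$ or the empirical distribution of an unlabeled sample from it. These objects are fixed or come from independent data, and we condition on them. Define
\[
Z_i=\int\widetilde m_{A_i}\,d\widetilde Q+\frac1R\sum_{j=1}^R\widetilde w(X_{ij})\{Y_{ij}-\widetilde m_{A_i}(X_{ij})\}.
\]
Then $\var(Z_i\mid A_i)\le W^2/R$, and $\mu_a=\EE[Z_i\mid A_i=a]$ satisfies
\begin{equation}\label{eq:bias}
\mu_a-M_a=\int\widetilde m_a\,d(\widetilde Q-Q_X)+\EE_P[(\widetilde w-w)(X)(m_a-\widetilde m_a)(X)].
\end{equation}
We write $\delta=\|\mu-M\|$. If $w$ is known and bounded, the choice $\widetilde w=w$, $\widetilde m=1/2$ gives $\delta=0$. Without covariate shift, $Z_i$ is then the observed fraction of wins.

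Next we estimate the entries that were not sampled. Let $\calF$ be $\calL$ or $\calS_\kappa$. On a set of indices $i$, the \emph{least squares fit} minimizes $\sum_i(Z_i-f_{A_i})^2$ over $f\in\calF$, with ties broken by smallest norm. Split the indices into two halves, and each half into three equal parts. For each half, take the entrywise median of its three least squares fits. Let $\widehat M^{(i)}$ be the median computed from the half that does not contain $i$, and let $\widehat M=\widehat M^{(1)}$.

Finally, let $g_k(a)$ be $1$ if $k$ is the first player of $a$, $-1$ if it is the second, and $0$ otherwise. The one-step estimator and its variance estimator are
\begin{align*}
\widehat b_k&=\frac1s\sum_{i=1}^sb_k(\widehat M^{(i)})+\frac1\Delta\sum_{i=1}^sg_k(A_i)\big(Z_i-\widehat M^{(i)}_{A_i}\big),&
\widehat\sigma_k^2&=\frac1{\Delta^2}\sum_{i=1}^sg_k(A_i)^2\big(Z_i-\widehat M^{(i)}_{A_i}\big)^2.
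\end{align*}

The analysis rests on a general result. Say that a class $\calF$ has \emph{weighted complexity} at most $\Lambda$ if, for all finite sequences of points $a_i$ and real numbers $c_i$,
\begin{equation}\label{eq:complexity}
\EE\sup_{f,f'\in\calF}\sum_i\epsilon_ic_i(f_{a_i}-f'_{a_i})\le\Lambda\Big(\sum_ic_i^2\Big)^{1/2},
\end{equation}
where the $\epsilon_i$ are independent uniform signs.

\begin{proposition}[Median of three least squares fits]\label{prop:median}
Let $A$ have any distribution $\rho$ on a finite set, and let $\|\cdot\|_\rho$ be the $L^2(\rho)$ norm. Suppose that $\EE[Z\mid A=a]=\mu_a$ and $\var(Z\mid A)\le v$. Let $\calF$ be compact and convex, with weighted complexity at most $\Lambda$. The entrywise median $\widehat f$ of the least squares fits on three independent i.i.d.\ samples of size $t$ satisfies
\[
\EE\|\widehat f-\mu\|_\rho^2\le50\min_{f\in\calF}\|f-\mu\|_\rho^2+96\,\Lambda\sqrt{v/t}+48\,\Lambda^2/t.
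\]
\end{proposition}

\begin{proposition}[Complexity of the two classes]\label{prop:complexity}
The weighted complexity of $\calL$ is at most $C\sqrt K$, and that of $\calS_\kappa$ is at most $3\kappa\sqrt K$.
\end{proposition}

\begin{remark}
The proof of Proposition~\ref{prop:median} bounds the mean \emph{absolute} error of one fit, viewed as a function of $a$, in $L^2(\rho)$. This function is not random, so it can serve as the weight in \eqref{eq:complexity}. The squared error of the median is at most a sum of products of independent absolute errors, which completes the bound. No union bound over the size of the errors is needed.
\end{remark}

\begin{remark}
Least squares over $\calS_\kappa$ is a semidefinite program. We make no claim that least squares over $\calL$ can be computed in polynomial time.
\end{remark}

\section{Theoretical guarantees}\label{sec:theory}

We begin with finite-sample bounds for the design of Section~\ref{sec:estimator}. Let $\xi_i=Z_i-\mu_{A_i}$ and define
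\[
S_k=\frac1\Delta\sum_{i=1}^sg_k(A_i)\xi_i,\qquad
V_k=\frac1{K-1}\sum_{a\ni k}\var\big[\widetilde w(X)\{Y-\widetilde m_a(X)\}\mid A=a\big].
\]
The term $S_k$ contains only the noise of the comparisons, and its variance is $V_k/D$. This is also the variance of the average of the pair-level estimates in a complete round robin with $D/(K-1)$ comparisons per pair.

\begin{theorem}[\textit{Estimation under covariate shift}]\label{thm:upper}
Suppose that Assumption~\ref{ass:model} holds, $\Delta\ge1$ and $\calF=\calL$. Then $\EE\widehat b=b(\mu)$, and
\begin{align}
\EE\|\widehat M-M\|^2&\le C\Big(\frac1\Delta+\frac W{\sqrt D}+\delta^2\Big),\label{eq:upM}\\
\EE\|\widehat b-b(\mu)-S\|_K^2&\le\frac C\Delta\Big(\frac1\Delta+\frac W{\sqrt D}+\delta^2\Big),\label{eq:uprem}\\
\EE\|\widehat b-b\|_K^2&\le C\Big(\frac1{\Delta^2}+\frac{W^2}D+\delta^2\Big).\label{eq:upb}
\end{align}
If $\max_k|\psi_k|\le B$, then \eqref{eq:upb} also bounds $\EE\|\widehat\psi-\psi\|_K^2$, with a constant depending on $B$. If $\max_k\EE_Q[\theta_k^2]\le\kappa^2$, all these conclusions hold with $\calF=\calS_\kappa$ and constants depending on $\kappa$.
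\end{theorem}

By \eqref{eq:bias}, $\delta$ is bounded by the product of the errors of $\widetilde w$ and $\widetilde m$, plus a term of order $N^{-1/2}$ in root mean square when $\widetilde Q$ is based on $N$ unlabeled observations. The identity $\EE\widehat b=b(\mu)$ does not use the BT form, which serves only to reduce the variance.

We next show that these rates cannot be improved, already without covariate shift. A \emph{procedure with budget} $(s,n)$ makes at most $n$ comparisons among at most $s$ distinct pairs, and then reports an estimate. It may choose each pair using all earlier data and external randomness. It uses a \emph{fixed graph} if its pairs are confined to a nonrandom set of size at most $s$. We take $n=Rs$ for an integer $R\ge1$, so that $D=2n/K$. The minimax risk is the infimum over procedures of the largest expected loss over the model. The losses are $\|\widehat b-b\|_K^2$, $\|\widehat\psi-\psi\|_K^2$ and $\|\widehat M-M\|^2$.

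\begin{theorem}[\textit{Minimax rates}]\label{thm:minimax}
Let $2\le\Delta\le K/5$ and $Q_X=P_X$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:model}, the minimax risk is of order $\Delta^{-2}+D^{-1}$ for $b$, and of order $\Delta^{-1}+D^{-1/2}$ for $M$.
\item[(b)] Under Assumption~\ref{ass:model}, the minimax risk for $b$ among procedures that use a fixed graph is of order $\Delta^{-1}$.
\item[(c)] If the win matrix is unrestricted, the minimax risk for $b$ is of order $\Delta^{-1}$, and of order $1$ among procedures that use a fixed graph.
\end{enumerate}
The upper and lower bounds differ by universal constants. The lower bounds in (a) and (b) hold even if $X$ is constant and $|\theta_k|\le2$. The rates for $b$ in (a) and (b) also hold for $\psi$ on the submodel $\max_k|\psi_k|\le B$, for any $B\ge1$, with constants depending on $B$.
\end{theorem}

Table~\ref{tab:rates} collects the rates. The model and the randomization each contribute a factor $\Delta^{-1}$, until the noise of the comparisons takes over. Adaptive choice of the pairs improves on a uniformly random graph by at most a constant factor.

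\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
&Fixed graph&Random or adaptive graph\\
\midrule
Unrestricted win matrix&$1$&$\Delta^{-1}$\\
BT model given a hidden context&$\Delta^{-1}$&$\Delta^{-2}+D^{-1}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax mean squared error of the overall win rates, for $2\le\Delta\le K/5$.}\label{tab:rates}
\end{table}

\begin{remark}\label{rem:observed}
The lower bounds for $b$ and $M$ in (a) and (b) persist when the whole context is recorded, if $X$ is uniform on $[0,1]$ and the $\theta_k$ are arbitrary functions bounded by 2. Uniformly accurate estimation from $K-1$ pairs therefore depends on being able to learn the strength functions, and not only on their existence.
\end{remark}

Our last result concerns inference.

\begin{theorem}[\textit{Confidence intervals}]\label{thm:ci}
Consider a sequence of problems in the setting of Theorem~\ref{thm:upper}, with $W$ (and $\kappa$, if used) fixed and $\min_kV_k$ bounded away from zero. Suppose that $\Delta^2/D\to\infty$ and $D\delta^2\to0$. Then there are nonrandom sets of $(1-o(1))K$ players on which, uniformly,
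\[
(\widehat b_k-b_k)/\widehat\sigma_k\to_d\mathrm N(0,1),\qquad D\widehat\sigma_k^2/V_k\to_p1.
\]
Conversely, let $2\le\Delta\le K/5$, $w=\widetilde w=1$ and $\widetilde m=1/2$. In the same design, every estimator $\widetilde b$ has $\EE\|\widetilde b-b-S\|_K^2\ge c\Delta^{-2}$ for some distribution satisfying Assumption~\ref{ass:model}. A remainder of mean square $o(1/D)$, uniformly over the model, thus requires $\Delta^2/D\to\infty$.
\end{theorem}

\begin{remark}\label{rem:exception}
Exceptional players cannot be ruled out. In the setting of the converse, any estimator of the win rate of one prespecified player has worst-case mean squared error at least $c/\Delta$. The gain from the model is a property of the leaderboard as a whole.
\end{remark}

\section{Discussion and conclusion}

We have studied the conditional BT model when its context is neither fully recorded nor learnable. The model then leaves the overall strengths only partially identified on a sparse graph, but it still greatly reduces the number of pairs required. With a random graph, about $\sqrt D$ opponents per player give the parametric rate for $D$ comparisons per player, and no design can manage with fewer.

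Our results concern the marginal estimand $\psi$ with uniform pair weights and the associated win rates. The confidence intervals are for the win rates, which order the players as $\psi$ does. We have not treated the average of the conditional strengths, or matchmaking that depends on the context. We also do not know whether the exact rates can be attained in polynomial time without a moment bound on the strengths.

\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et~al.(2024)]{adenali} Aden-Ali, I., H{\o}gsgaard, M.~M., Larsen, K.~G. and Zhivotovskiy, N. (2024). Majority-of-three: the simplest optimal learner? \emph{COLT}.
\bibitem[Aiyer and Shao(2026)]{aiyer} Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
\bibitem[Almanza et~al.(2022)]{almanza} Almanza, M., Chierichetti, F., Kumar, R., Panconesi, A. and Tomkins, A. (2022). RUMs from head-to-head contests. \emph{ICML}.
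\bibitem[Bakhvalov(1959)]{bakhvalov} Bakhvalov, N.~S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{J. Complexity} 31 (2015).
\bibitem[Block and Marschak(1960)]{block} Block, H.~D. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}. Stanford University Press.
\bibitem[Bradley and Terry(1952)]{bt} Bradley, R.~A. and Terry, M.~E. (1952). Rank analysis of incomplete block designs: I. \emph{Biometrika} 39.
\bibitem[Cai and Zhou(2016)]{cai} Cai, T.~T. and Zhou, W.-X. (2016). Matrix completion via max-norm constrained optimization. \emph{Electron. J. Stat.} 10.
\bibitem[Cassel et~al.(1976)]{cassel} Cassel, C.~M., S\"arndal, C.~E. and Wretman, J.~H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. \emph{Biometrika} 63.
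\bibitem[Chiang et~al.(2024)]{chiang} Chiang, W.-L. et al. (2024). Chatbot Arena: an open platform for evaluating LLMs by human preference. \emph{ICML}.
\bibitem[Foygel and Srebro(2011)]{foygel} Foygel, R. and Srebro, N. (2011). Concentration-based guarantees for low-rank matrix reconstruction. \emph{COLT}.
\bibitem[Frauen et~al.(2026)]{frauen} Frauen, D., Deviyani, A., van der Schaar, M. and Feuerriegel, S. (2026). Nonparametric LLM evaluation from preference data. arXiv:2601.21816.
\bibitem[Gao et~al.(2023)]{gao} Gao, C., Shen, Y. and Zhang, A.~Y. (2023). Uncertainty quantification in the Bradley-Terry-Luce model. \emph{Inf. Inference} 12.
\bibitem[Han et~al.(2026)]{han} Han, R., Luo, Y. and Xu, Y. (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.
\bibitem[Hazan et~al.(2012)]{hazan} Hazan, E., Kale, S. and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. \emph{COLT}.
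\bibitem[Heiman et~al.(2014)]{heiman} Heiman, E., Schechtman, G. and Shraibman, A. (2014). Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms} 45.
\bibitem[H{\o}gsgaard et~al.(2026)]{hogsgaard} H{\o}gsgaard, M.~M., Larsen, K.~G. and Zou, L.-Y. (2026). The interplay between interpolation and aggregation in regression: optimal sample complexity. Preprint.
\bibitem[Li and Li(2025)]{lili} Li, X. and Li, S. (2025). Efficient inference for covariate-adjusted Bradley-Terry model with covariate shift. arXiv:2503.18256.
\bibitem[Moridomi et~al.(2018)]{moridomi} Moridomi, K., Hatano, K. and Takimoto, E. (2018). Online linear optimization with the log-determinant regularizer. \emph{IEICE Trans. Inf. Syst.} E101-D.
\bibitem[Oh and Shah(2014)]{oh} Oh, S. and Shah, D. (2014). Learning mixed multinomial logit model from ordinal data. \emph{NeurIPS}.
\bibitem[Pananjady et~al.(2020)]{pananjady} Pananjady, A., Mao, C., Muthukumar, V., Wainwright, M.~J. and Courtade, T.~A. (2020). Worst-case versus average-case design for estimation from partial pairwise comparisons. \emph{Ann. Statist.} 48.
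\bibitem[Radinsky and Ailon(2011)]{radinsky} Radinsky, K. and Ailon, N. (2011). Ranking from pairs and triplets: information quality, evaluation methods and query complexity. \emph{WSDM}.
\bibitem[Regenwetter et~al.(2011)]{regenwetter} Regenwetter, M., Dana, J. and Davis-Stober, C.~P. (2011). Transitivity of preferences. \emph{Psychol. Rev.} 118.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd} Shalev-Shwartz, S. and Ben-David, S. (2014). \emph{Understanding Machine Learning}. Cambridge University Press.
\bibitem[Simons and Yao(1999)]{simons} Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley-Terry model for paired comparisons. \emph{Ann. Statist.} 27.
\bibitem[Srebro et~al.(2010)]{srebro} Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. \emph{NeurIPS}.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
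\end{thebibliography}

\appendix

\section{Proofs of results in Section~\ref{sec:estimator}}

Besides symmetrization, we use the following standard facts.
\begin{enumerate}
\item[(F1)] Contraction: for a bounded set $G\subset\RR^t$, $\EE\sup_{z\in G}\sum_i\epsilon_i|z_i|\le\EE\sup_{z\in G}\sum_i\epsilon_iz_i$ \citep[Lemma 26.9]{ssbd}.
\item[(F2)] A class of binary functions of VC dimension at most $V$ has $L^2(\nu)$ covering numbers at most $(2/r)^{CV}$ at radius $r\in(0,1)$, for every probability measure $\nu$ \citep[Theorem 8.3.18]{vershynin}.
\item[(F3)] Grothendieck's inequality: for any real matrix $(H_{kl})$ and vectors of norm at most 1, $\sum H_{kl}\langle u_k,v_l\rangle\le1.79\max\sum H_{kl}x_ky_l$, the maximum being over signs $x_k,y_l$ \citep[Theorem 3.5.1]{vershynin}.
\item[(F4)] The expected maximum of $N$ centered sub-Gaussian variables with variance proxy $\nu^2$ is at most $\nu\sqrt{2\log N}$.
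\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:median}]
Let $f^0\in\calF$ be nearest to $\mu$ in $L^2(\rho)$, and let $\delta_0=\|f^0-\mu\|_\rho$. Consider one sample $(A_i,Z_i)_{i\le t}$. Let $\rho_t$ be the empirical distribution of the $A_i$, with norm $\|\cdot\|_t$. Let $d$ be the least squares fit minus $f^0$, and let $\xi_i=Z_i-\mu_{A_i}$.

\emph{Step 1: error on the sample.} The fit has no larger residual sum of squares than $f^0$, so
\[
\|d\|_t^2\le\frac2t\sum_i\xi_id_{A_i}+2\rho_t\{(\mu-f^0)d\}\le\frac2t\sum_i\xi_id_{A_i}+2\|\mu-f^0\|_t^2+\frac12\|d\|_t^2.
\]
Given the $A_i$, the $\xi_i$ are independent and centered. By symmetrization and \eqref{eq:complexity} with $c_i=\xi_i$,
\[
\EE\sup_{f\in\calF}\sum_i\xi_i(f-f^0)_{A_i}\le2\Lambda\,\EE\Big(\sum_i\xi_i^2\Big)^{1/2}\le2\Lambda\sqrt{tv}.
\]
Hence $\EE\|d\|_t^2\le\gamma^2$, where $\gamma^2=8\Lambda\sqrt{v/t}+4\delta_0^2$.

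\emph{Step 2: mean absolute error.} Define the nonrandom function $h_a=\EE|d_a|$, which is finite because $\calF$ is compact. Then
\[
\|h\|_\rho^2=\EE\,\rho(h|d|)\le\EE\,\rho_t(h|d|)+\EE\sup_{f\in\calF}(\rho-\rho_t)(h|f-f^0|).
\]
By the Cauchy-Schwarz inequality, the first term is at most $(\EE\|h\|_t^2)^{1/2}(\EE\|d\|_t^2)^{1/2}\le\gamma\|h\|_\rho$. For the second term, use symmetrization, then (F1), then \eqref{eq:complexity} with $c_i=h_{A_i}$. It is at most
\[
\frac2t\,\EE\sup_{f\in\calF}\sum_i\epsilon_ih_{A_i}(f-f^0)_{A_i}\le\frac{2\Lambda}t\,\EE\Big(\sum_ih_{A_i}^2\Big)^{1/2}\le\frac{2\Lambda}{\sqrt t}\|h\|_\rho.
\]
Therefore $\|h\|_\rho\le\gamma+2\Lambda/\sqrt t$.

\emph{Step 3: the median.} At least two of any three real numbers are as large in absolute value as their median. Let $d^1,d^2,d^3$ be the independent copies of $d$ from the three samples. Then
\[
(\widehat f_a-f^0_a)^2\le|d^1_a||d^2_a|+|d^1_a||d^3_a|+|d^2_a||d^3_a|,
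\]
so $\EE\|\widehat f-f^0\|_\rho^2\le3\|h\|_\rho^2$. It follows that
\[
\EE\|\widehat f-\mu\|_\rho^2\le6\|h\|_\rho^2+2\delta_0^2\le12\gamma^2+48\Lambda^2/t+2\delta_0^2,
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complexity}]
For $\calL$, the supremum in \eqref{eq:complexity} is attained at rankings. Rankings have VC dimension at most $K-1$ \citep{radinsky}: any $K$ pairs contain a cycle, and no ranking orients that cycle cyclically. Apply (F2) with $\nu=\sum_ic_i^2\delta_{a_i}/|c|^2$, where $\delta_a$ here denotes a point mass. Dudley's entropy integral \citep[Theorem 8.1.3]{vershynin} then bounds the left side of \eqref{eq:complexity} by
\[
C|c|\int_0^1\sqrt{K\log(2/r)}\,dr\le C'\sqrt K\,|c|.
\]
The bound also holds for ordered pairs, because $T_{lk}=1-T_{kl}$.

For $\calS_\kappa$, write $a_i=(k_i,l_i)$. By symmetry of the signs, the left side of \eqref{eq:complexity} equals $\EE\sup\sum_i\epsilon_ic_i\langle u_{k_i},v_{l_i}\rangle$. By (F3), and (F4) applied to the $4^K$ pairs of sign vectors, this is at most $1.79\,\kappa\,|c|\sqrt{2K\log4}\le3\kappa\sqrt K\,|c|$.
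\end{proof}

\section{Proofs of results in Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Add independent standard Gumbel variables to the strengths, and rank the players by the sums. The difference of two such variables is logistic. Hence $M$ is the mean under $Q$ of the resulting vector $T$, and $M\in\calL$.

For the second statement, write $2\sigma(z)-1=\tanh(z/2)=z\varphi(z)$, where
\[
\varphi(z)=\sum_{j\ge0}\frac4{z^2+(2j+1)^2\pi^2},\qquad\varphi(0)=\frac12.
\]
Each summand is positive definite, being a multiple of the characteristic function of a Laplace distribution. So $\varphi(x-y)=\langle\Phi(x),\Phi(y)\rangle$ for a continuous map $\Phi$ into a Hilbert space $\mathcal H$, with $|\Phi|^2=1/2$. In $L^2(Q;\mathcal H\oplus\mathcal H)$, define
\[
u_k=\kappa^{-1/2}\big(\theta_k\Phi(\theta_k),\ \kappa\Phi(\theta_k)\big),\qquad
v_l=\kappa^{-1/2}\big(\kappa\Phi(\theta_l),\ -\theta_l\Phi(\theta_l)\big).
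\]
Their squared norms are at most $\kappa$, and $\langle u_k,v_l\rangle=\EE_Q[(\theta_k-\theta_l)\varphi(\theta_k-\theta_l)]=2M_{kl}-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
Summing over all $j$, including $k$ and $l$, we have
\begin{equation}\label{eq:diff}
b_k-b_l=\frac1{K-1}\sum_{j=1}^K\{\sigma(\psi_k-\psi_j)-\sigma(\psi_l-\psi_j)\}.
\end{equation}
This gives the ordering in (a). The Jacobian of $\beta$ at $z$ is symmetric, with quadratic form
\[
x\mapsto\frac1{K-1}\sum_{k<l}\sigma'(z_k-z_l)(x_k-x_l)^2.
\]
This form is at most $|x|^2/2$, which completes (a). It is at least $\sigma'(2B)|x|^2$ when $\sum_kx_k=0$ and $\max_k|z_k|\le B$. The objective defining $\widehat\psi$ has gradient $\beta(z)-\widehat b$, so $\langle\beta(\widehat\psi)-\widehat b,\widehat\psi-\psi\rangle\le0$. Therefore
\[
\sigma'(2B)|\widehat\psi-\psi|^2\le\langle\beta(\widehat\psi)-b,\widehat\psi-\psi\rangle\le\langle\widehat b-b,\widehat\psi-\psi\rangle,
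\]
which gives (b).

For (c), let $k$ and $l$ be the best and worst players, and put $r=\psi_k-\psi_l$. Each summand in \eqref{eq:diff} has the form $\sigma(x)+\sigma(r-x)-1$ with $0\le x\le r$. By concavity it is at least $\sigma(r)-1/2$. Thus $\sigma(r)-1/2\le0.08$, so $r<1$. The claim follows because $\sum_k\psi_k=0$.
\end{proof}

All our lower bounds use the following family. Put
\[
c_0=\tfrac14\{3\tanh(1/2)-\tanh(3/2)\},\qquad c_1=e^{-1/2}c_0\in(0.07,0.08).
\]
Given a partition of the players into sets $I$ and $J$, and $H\in[-1,1]^{I\times J}$, define $M[H]$ by
\[
M[H]_{kl}=\tfrac12+\tfrac12c_1H_{kl}\quad(k\in I,\ l\in J),
\]
with all pairs inside $I$ or inside $J$ having probability $1/2$. Call $H$ \emph{admissible} if $M[H]$ arises from Assumption~\ref{ass:model} with $X$ constant and $|\theta_k|\le2$. The admissible matrices form a convex set, since distributions of contexts can be mixed.

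\begin{lemma}\label{lem:hard}
Split $J$ into groups, and let $j(l)$ be the group of $l$. If $\sum_ju_{kj}^2\le1$ for all $k\in I$, then $H_{kl}=u_{k,j(l)}$ is admissible.
\end{lemma}

\begin{proof}
Draw an independent uniform sign $\epsilon_j$ for each group, and put $y_l=\epsilon_{j(l)}$. Consider the classical Riesz product
\[
p_k=e^{-1/2}\,\mathrm{Im}\prod_j(1+\mathrm i\,u_{kj}\epsilon_j).
\]
We have $|p_k|\le e^{-1/2}\prod_j(1+u_{kj}^2)^{1/2}\le1$, and expanding the product gives $\EE[p_k\epsilon_j]=e^{-1/2}u_{kj}$. Let $x_k$ be a random sign with conditional mean $p_k$, so that $\EE[x_ky_l]=e^{-1/2}H_{kl}$. Draw two further independent uniform signs $\zeta$ and $\omega$. Let $U$ consist of all these signs, and set
\[
\theta_k=\zeta+\omega x_k\quad(k\in I),\qquad\theta_l=\zeta\omega y_l\quad(l\in J).
\]
For a pair inside $I$ or inside $J$, the difference of strengths is odd in $\omega$, so the winning probability is $1/2$.

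For $k\in I$ and $l\in J$, the difference is the sum of the three signs $\zeta$, $\omega x_k$ and $-\zeta\omega y_l$. Given $x_k$ and $y_l$, this triple is uniform on the four triples with product $-x_ky_l$. The triples with product $-1$ have sums $-3,1,1,1$, and those with product $1$ have the opposite sums. The conditional mean of $\tanh\{(\theta_k-\theta_l)/2\}$ is therefore $c_0x_ky_l$. Taking expectations gives $2M_{kl}-1=c_1H_{kl}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
(a) Let $I$ consist of the $\lfloor K/2\rfloor$ players of smallest degree, and let $G_{kl}$ be the indicator of an edge. Every player in $I$ has degree at most $2\Delta\le2K/5$, and so has at least $K/10$ non-neighbors in $J$. Let $\tau=(8\Delta)^{-1/2}$. By Lemma~\ref{lem:hard} with a single group, the constant matrices $\pm2\tau$ are admissible. By the same lemma with singleton groups, so are $\pm2\tau G$. By convexity, $H=\tau(1-G)$ and $-H$ are admissible. The matrices $M[H]$ and $M[-H]$ agree on the graph, and their win rates differ by at least $c_1\tau/10$ for each $k\in I$.

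(b) Let $q=\lfloor\Delta/2\rfloor\ge\Delta/4$. Each player $k$ draws opponents $l_{k1},\dots,l_{kq}$ independently and uniformly from the other players. This gives at most $s$ pairs. Let
\[
\bar b_k(f)=q^{-1}\sum_{j\le q}f_{k,l_{kj}},\qquad\Omega=\sup_{f\in\calL}|\bar b(f)-b(f)|.
\]
By convexity, the supremum is attained at a ranking. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\RR^K$ with at most $5^K$ points, so that $|z|\le2\max_{x\in\mathcal N}\langle x,z\rangle$ for all $z$. Symmetrization gives
\[
\EE\,\Omega\le\frac4q\,\EE\max_{x\in\mathcal N}\Gamma_x,\qquad\Gamma_x=\max_T\sum_{k,j}\epsilon_{kj}x_kT_{k,l_{kj}}.
\]
Condition on the opponents. The squared weights in $\Gamma_x$ sum to $q$, so $\EE\Gamma_x\le C\sqrt{Kq}$ by Proposition~\ref{prop:complexity}. Changing $\epsilon_{kj}$ changes $\Gamma_x$ by at most $2|x_k|$. By the bounded differences inequality, $\Gamma_x-\EE\Gamma_x$ is sub-Gaussian with variance proxy $q$. Now (F4) gives $\EE\,\Omega\le C\sqrt{K/q}$. Some choice of opponents therefore satisfies
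\begin{equation}\label{eq:fixed}
\sup_{f\in\calL}\|\bar b(f)-b(f)\|_K^2\le C/\Delta.
\end{equation}
If $M$ and $M'$ agree on the resulting graph, then $\bar b(M)=\bar b(M')$, and the triangle inequality completes the proof.
\end{proof}

\section{Proofs of results in Section~\ref{sec:theory}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho$ be uniform on $\calA$. Apply Proposition~\ref{prop:median} with $t=s/6=K\Delta/12$, $v=W^2/R$, and $\Lambda$ from Proposition~\ref{prop:complexity}. By Proposition~\ref{prop:structure}, $M\in\calF$, so the distance from $\mu$ to $\calF$ is at most $\delta$. Hence
\begin{equation}\label{eq:ebar}
\bar e:=\EE\|\widehat M-\mu\|^2\le C\big(\delta^2+\Delta^{-1}+WD^{-1/2}\big).
\end{equation}
This gives \eqref{eq:upM}. Define $e_k=(K-1)^{-1}\sum_{a\ni k}\EE(\widehat M_a-\mu_a)^2$, and note that the $e_k$ average to $\bar e$.

Write $E^{(i)}=\mu-\widehat M^{(i)}$. For any $f$ and $f'$ we have $b_k(f)-b_k(f')=(K/2)\rho\{g_k(f-f')\}$. Since $1/\Delta=K/(2s)$, it follows that $\widehat b_k-b_k(\mu)=S_k+r_k$, where
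\[
r_k=\frac1\Delta\sum_{i=1}^s\Big[g_k(A_i)E^{(i)}_{A_i}-\rho\big(g_kE^{(i)}\big)\Big].
\]
Given one half of the data, the summands from the other half are i.i.d.\ and centered. Thus $\EE r_k=0$, and since $\EE S_k=0$ the estimator has mean $b(\mu)$. Also $\EE\,\rho\{g_k^2(E^{(i)})^2\}=2e_k/K$. The contribution of each half to $r_k$ therefore has second moment at most $\Delta^{-2}(s/2)(2e_k/K)=e_k/(2\Delta)$, and
\begin{equation}\label{eq:rk}
\EE r_k^2\le2e_k/\Delta.
\end{equation}
Averaging over $k$ and using \eqref{eq:ebar} gives \eqref{eq:uprem}.

Next, $\EE S_k^2=V_k/D\le W^2/D$, and $\|b(\mu)-b\|_K\le\delta$ by Jensen's inequality. Together with $2W/(\Delta\sqrt D)\le\Delta^{-2}+W^2/D$, these give \eqref{eq:upb}. The bound for $\widehat\psi$ follows from Proposition~\ref{prop:psi}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The range of $\Delta$ implies $s\ge K\ge10$.

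\emph{Upper bounds.} For (a), apply Theorem~\ref{thm:upper} with $6\lfloor s/6\rfloor\ge s/2$ sampled pairs, $\widetilde w=1$ and $\widetilde m=1/2$. For (b), use the opponents in \eqref{eq:fixed}, make one comparison for each draw, and let every player average its own $q$ outcomes. The variance is at most $1/(4q)$, and \eqref{eq:fixed} bounds the bias. For (c), use the estimator of Section~\ref{sec:estimator} with $\widehat M^{(i)}=1/2$. Then $e_k\le1/4$, and \eqref{eq:rk} gives risk at most $C/\Delta$. The upper bound of order 1 is trivial.

\emph{Lower bounds on a fixed graph.} The two matrices in Proposition~\ref{prop:ident}(a) give the same distribution of the data, which proves the lower bound in (b). For (c), use the same construction with $\tau=1$.

\emph{A prior for adaptive procedures.} Take $|I|=\lfloor K/2\rfloor\ge0.45K$. For an integer $q\le|J|$, split $J$ into $q$ groups as evenly as possible, so that each has at least $K/(4q)$ players. Let $\eta_{kj}$, for $k\in I$ and $j\le q$, be independent uniform signs. Put $M=M[H]$ with $H_{kl}=\tau\eta_{k,j(l)}$. By Lemma~\ref{lem:hard}, $H$ is admissible if $\tau^2\le1/q$.

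Suppose that, given some information $\mathcal D$ that includes the data and the external randomness,
\begin{equation}\label{eq:half}
\sum_{k,j}\EE\,\var(\eta_{kj}\mid\mathcal D)\ge|I|q/2.
\end{equation}
Each sign determines at least $K/(4q)$ entries of $M$, so the Bayes risk for $M$ is at least $c\tau^2$. Each sign $\eta_{kj}$ enters $b_k$ with coefficient at least $c_1\tau/(8q)$. If the signs in each row are independent given $\mathcal D$, the Bayes risk for $b$ is thus at least $c\tau^2/q$. We verify \eqref{eq:half} in two ways.

\emph{Few pairs.} Let $q=\lceil2s/|I|\rceil$. Then $q\le3\Delta$, and $q\le|J|$ because $2s\le K^2/5\le|I||J|$. Whenever the procedure compares $k\in I$ with a member of group $j$, add $\eta_{kj}$ to $\mathcal D$. At most $s\le|I|q/2$ signs are revealed. The likelihood of $\mathcal D$ does not depend on the unrevealed signs, so given $\mathcal D$ they are still independent and uniform. Hence \eqref{eq:half} and the conditional independence both hold. The choice $\tau^2=1/q$ gives the lower bounds $c/\Delta^2$ for $b$ and $c/\Delta$ for $M$. The choice $\tau=1$ gives $c/\Delta$ for $b$ in the unrestricted model, which completes (c).

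\emph{Few comparisons.} Let $\mathcal D$ be the data and the external randomness. The Kullback-Leibler divergence of each outcome from a fair coin is at most $c_1^2\tau^2$. By the chain rule, the mutual information between $\eta$ and $\mathcal D$ is at most $nc_1^2\tau^2$. Since the signs are independent, this also bounds the sum of their individual mutual informations with $\mathcal D$. Pinsker's inequality gives
\[
\sum_{k,j}\EE\big[\EE(\eta_{kj}\mid\mathcal D)^2\big]\le2nc_1^2\tau^2=c_1^2KD\tau^2.
\]
So \eqref{eq:half} holds whenever $D\tau^2\le q$. Taking $q=1$ and $\tau^2=1/D$ gives the lower bound $c/D$ for $b$, as each row then has a single sign. If $\sqrt D\le\Delta$, taking $q=\lceil\sqrt D\rceil\le|J|$ and $\tau^2=1/q$ gives $c/\sqrt D$ for $M$. If $\sqrt D>\Delta$, this already follows from the bound $c/\Delta$. This completes (a).

\emph{The estimand $\psi$.} Every matrix $M[H]$ has $\max_k|\psi_k|\le1$, by Proposition~\ref{prop:psi}(c). By Proposition~\ref{prop:psi}(a), any estimator $\widetilde\psi$ yields the estimator $\beta(\widetilde\psi)$ of $b$, with no larger loss. The lower bounds therefore carry over. The upper bounds follow from Proposition~\ref{prop:psi}(b).
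\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
The condition $\Delta^2/D\to\infty$ says that $R/\Delta\to0$. In particular, $\Delta\to\infty$. Put $\lambda_k=Re_k+D\{b_k(\mu)-b_k\}^2$. By \eqref{eq:ebar}, the average $\bar\lambda$ of the $\lambda_k$ satisfies
\[
\bar\lambda\le C\big(D\delta^2+R/\Delta+W\sqrt{R/\Delta}\big)\to0.
\]
By Markov's inequality, all but a fraction $\bar\lambda^{1/2}$ of the players have $\lambda_k\le\bar\lambda^{1/2}$. For these players, \eqref{eq:rk} shows that $\sqrt D(\widehat b_k-b_k-S_k)\to0$ in $L^2$, uniformly.

The variable $S_k$ is a sum of $s$ centered i.i.d.\ terms, with total variance $V_k/D$. Each $\xi_i$ is, given $A_i$, an average of $R$ independent centered variables bounded by $2W$, so $\EE[\xi_i^4\mid A_i]\le CW^4/R^2$. As $P(g_k(A_i)\ne0)=2/K$, the fourth-moment Lyapunov ratio of $S_k$ is at most $CW^4/(\Delta V_k^2)\to0$. Hence $\sqrt{D/V_k}\,S_k\to_d\mathrm N(0,1)$, uniformly in $k$.

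For the variance estimator, write
\[
D\widehat\sigma_k^2=\frac R\Delta\sum_ig_k(A_i)^2\big(\xi_i+E^{(i)}_{A_i}\big)^2.
\]
The same sum with only $\xi_i$ inside the square has mean $V_k$ and variance at most $CW^4/\Delta$. With only $E^{(i)}_{A_i}$ inside the square, it has mean $Re_k\le\lambda_k$. The triangle inequality for the Euclidean norm gives $D\widehat\sigma_k^2/V_k\to_p1$, and Slutsky's lemma proves the first part.

For the converse, use the prior and the information $\mathcal D$ from the ``few pairs'' argument, with $\tau^2=1/q$. The vector $S$ depends on $M$ only through the sampled pairs, so $\widetilde b-S$ is a function of $\mathcal D$. Its Bayes risk as an estimator of $b$ is therefore at least $c/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:observed}]
Split $[0,1]$ into $N$ equal intervals. For each matrix $M[H]$ used above, assign to each interval an independent copy of the random strength vector that realizes it. This defines a random function $\theta(x)$ bounded by 2. With probability at least $1-n^2/N$, no two comparisons fall in the same interval. The experiment can be coupled to agree on this event with the one in which the context is hidden and $X$ is independent noise. The win matrix of $\theta(\cdot)$ converges in probability to $M[H]$ as $N\to\infty$. Estimates of $b$ and $M$ may be truncated to $[0,1]$, so the losses are bounded and the lower bounds on the Bayes risks pass to the limit.
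\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:exception}]
Let $I$ contain only the given player $k$. Split the other players evenly into $q=\lceil2\Delta\rceil$ blocks, and give each block an independent uniform sign. Let $H_{kl}$ be $2^{-1/2}$ times the sign of the block containing $l$. This matrix is admissible by Lemma~\ref{lem:hard}, with the two groups formed by the positive and the negative blocks. Player $k$ meets at most $\Delta\le q/2$ blocks on average. The sign of each remaining block is independent of the data, and enters $b_k$ with coefficient at least $c/q$. The Bayes risk for $b_k$ is thus at least $c/q$, which is of order $1/\Delta$.
\end{proof}

\end{document}
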